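# Multi-Factor Joint Semi-Symmetric Tensor PCA: Identifiability through Integration and Optimal Estimation without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint semi-symmetric tensor PCA (JisstPCA) describes several modalities of networks, measured on the same subjects, as mixtures of $K$ low-rank prototypes with shared subject weights. The prototypes may be non-orthogonal, but the model's theory covers only $K=1$. We develop a multi-factor theory for linearly independent factors. First, integration makes identifiability local. With two modalities, arbitrary prototypes of rank at most $r$, and almost all signal strengths, the model is identifiable exactly when its submodels with at most $4r^2-2r+1$ factors are. No such bound holds for one modality. The number of modalities that guarantees identifiability outright is given exactly by the Radon–Hurwitz numbers; it is three for rank one. Second, an annealed power iteration recovers every stably identifiable model of bounded overlap in polynomial time, for any $K$ and any ranks. It needs no incoherence and attains the minimax rate on well-conditioned models. Third, integration itself supplies the required stability.

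## 1 Introduction

Neuroimaging studies often record several networks on each subject, such as structural connectivity and functional connectivity under different tasks. Liu et al. (2023) introduced JisstPCA to extract network prototypes that vary together across such a population. They avoid orthogonality and incoherence constraints, because real network patterns overlap. They analyze one factor and name the multi-factor case as their first open problem.

With several factors, the prototypes must be separated from one another as well as from the noise. Three questions follow. When do the data determine the prototypes? Can they then be estimated efficiently and optimally? Does integration achieve anything that the separate modalities cannot? Results for random prototypes do not settle these questions, since communities, stars and cliques are highly structured. All prototypes in this paper are deterministic.

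### 1.1 The Multi-Factor JisstPCA Model

We observe $M$ semi-symmetric tensors
$$\mathcal X^{(m)}=\sum_{k=1}^K d_{mk}\,P_{mk}\circ u_k+\sigma\mathcal E^{(m)}\in\mathbb R^{p_m\times p_m\times N},\qquad m=1,\dots,M.\tag{1}$$
The prototype $P_{mk}=V_{mk}V_{mk}^\top$ is an orthogonal projection of unknown rank $r_{mk}\in[1,r_m]$. The strengths $d_{mk}$ are positive, and the unit vectors $u_k\in\mathbb R^N$ are the shared population factors. Liu et al. take $M=2$.

**Main contributions:** Section 3.1 shows that the pairwise independence condition of Liu et al. does not ensure identifiability. With two modalities and almost all strengths, however, it suffices to check groups of $O(r^2)$ factors, whatever $K$ is (Theorem 1). We also find the exact number of modalities at which no check is needed (Theorem 2). Section 3.2 proves that the algorithm of Section 2 is globally successful and minimax optimal, in terms of an identifiability margin that stable recovery requires (Theorem 3 and Proposition 1). Section 3.3 bounds this margin, including in models where every single modality is unidentifiable (Theorem 4).

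### 1.2 Related Works

Statistical guarantees for non-orthogonal CP models assume incoherent or linearly independent loadings (Anandkumar et al., 2014; Han and Zhang, 2023; Tang et al., 2025). Snider et al. (2026) estimate general low-rank prototypes from several modalities, but require a pure subject for each prototype.

For rank one and independent $u_k$, the uniqueness condition of Kruskal (1977) asks that any $K/2+1$ network loadings be independent. This condition and its relaxation by Lovitz and Petrov (2023) both force $K\le 2p_m-2$. Sivan (2026) gives a polynomial-time algorithm under them for noiseless data. Larger $K$ is tractable for generic prototypes (De Lathauwer, 2006; Johnston et al., 2023).

The closest work is that of Sørensen and De Lathauwer (2015) and Sørensen et al. (2015). They show that coupling can create uniqueness, under rank conditions on matrices built from all $K$ factors. Our conditions involve a bounded number of factors at a time, and only the scalar strengths are generic. Our proof combines a new dimension bound with the generic-translate idea of Kleiman (1974).

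Whitening a flattening before power iteration comes from the subspace power method (Kileel and Pereira, 2019; Wang et al., 2025), whose global guarantee is convergence to a critical point. The use of polynomially many random starts follows Anandkumar et al. (2014). Our decreasing noise schedule resembles annealed sampling (Song and Ermon, 2019). The new step is to show that annealing reaches every solution, to any accuracy, with polynomial probability.

## 2 Annealed JisstPCA Algorithm

### 2.1 Notation and Preliminaries

Let $\mathbb H$ be the space of tuples $Y=(Y_1,\dots,Y_M)$ of symmetric matrices, with $\|Y\|^2=\sum_m\|Y_m\|_F^2$. Put
$$p=\sum_m p_m\ge2,\qquad q=\sum_m p_mr_m,\qquad D=\dim\mathbb H\le p^2 .$$
We treat the data as a $D\times N$ matrix whose columns are the subjects:
$$X=X^*+\sigma E,\qquad X^*=\sum_kT_k,\qquad T_k=A_ku_k^\top,\qquad A_k=(A_{mk})_m=(d_{mk}P_{mk})_m.$$
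Let $\mathcal L=\operatorname{span}\{A_k\}$, with orthogonal projection $\Pi_{\mathcal L}$.

Let $\mathcal C_m$ consist of the real multiples of projections of rank at most $r_m$, and let $\mathcal C=\prod_m\mathcal C_m$. We write $\Pi_{\mathcal C}Y$ for a nearest point of $\mathcal C$. It is computed blockwise by maximizing $(\operatorname{tr}PY_m)^2/\operatorname{rank}P$ over projections $P$ onto top or bottom eigenvectors of $Y_m$.

The symbol $\odot$ is the entrywise product, and $\|\cdot\|_*$ is the nuclear norm. Unless stated otherwise, $c,C,C_0,C_1$ are positive universal constants.

### 2.2 The Algorithm

The inputs $\kappa$ and $\chi$ bound overlap and conditioning. They are defined in Section 3.2.

**Algorithm 1 (Annealed JisstPCA).** Input: $X,\sigma,K,(r_m),\kappa,\chi$ and a tolerance $\varepsilon\in(0,1)$.

1. *Whiten.* Draw a standard Gaussian matrix $E'$ and put $X_\pm=X\pm\sigma E'$. Let $\hat U$ hold the top $K$ right singular vectors of $X_+$. Set
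$$W=(\hat U^\top X_-^\top X_-\hat U-2\sigma^2DI)^{-1/2},\qquad \hat B=X_-\hat UW.$$
2. *Anneal.* Let $t_j=2^{-j}/(32\sqrt{\kappa\log(16p)})$. Run the following chain $\lceil(p/\varepsilon)^{C_0\kappa}\rceil$ times from $w^{(0)}=0$, with independent $g_j\sim\mathcal N(0,I_K)$:
$$w^{(j+1)}=\hat B^\top\Pi_{\mathcal C}\big(\hat B(w^{(j)}+t_jg_j)\big),\qquad 0\le j\le\lceil\log_2(1/\varepsilon)\rceil.$$
Store all nonzero iterates, normalized to unit length.
3. *Select.* For $k=1,\dots,K$, let $\hat w_k$ be the stored vector maximizing $\|\Pi_{\mathcal C}\hat Bw\|$. Then delete all stored vectors within $1/(4\chi)$ of $\pm\hat w_k$.
4. *Regress.* Let $\hat A$ have columns $\hat A_k=\Pi_{\mathcal C}\hat B\hat w_k$, and let $\hat z_k^\top$ be row $k$ of $\hat A^+X$. Return $\hat T_k=\hat A_k\hat z_k^\top$.

Without injected noise, Step 2 is the power iteration of Liu et al., with modalities weighted by their fitted strengths. In the noiseless case, whitening makes every true factor a global maximizer of the score in Step 3, so no deflation is needed.

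## 3 Theoretical Guarantees

### 3.1 Identifiability through Integration

The model is *identifiable* if every representation $X^*=\sum_{k=1}^K\tilde A_k\tilde u_k^\top$ with $\tilde A_k\in\mathcal C$ has the terms $T_1,\dots,T_K$ in some order. A *submodel* keeps a subset of the factors. We assume the following throughout.

**Assumption 1 (Linear independence).** The vectors $u_1,\dots,u_K$ are linearly independent. For each $m$, the matrices $P_{m1},\dots,P_{mK}$ are linearly independent.

The ranges of the prototypes may intersect, and $K$ may be as large as $p_m(p_m+1)/2$.

**Theorem 1 (Two modalities).** *Let $M=2$, $r=\max(r_1,r_2)$ and $h(r)=4r^2-2r+1$. Fix any prototypes and population factors. For Lebesgue-almost all strengths:*

*(a) The model is identifiable if and only if every submodel with at most $h(r)$ factors is identifiable.*

*(b) The model is identifiable if, in one of the modalities, any $h(r)$ or fewer prototypes have linearly independent ranges.*

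For example, take $K=n(n+1)/2$ rank-one prototypes in $\mathbb R^n$, $n\ge3$, with any $n$ loadings independent. In one modality, all submodels with at most $n$ factors are identifiable. Yet the prototypes span all symmetric matrices, so every basis of rank-one projections fits the full data exactly. By Theorem 1, two such modalities together determine all the prototypes.

For $\ell=2^{4a+b}\cdot(\text{odd})$ with $0\le b\le3$, the Radon–Hurwitz number is $\rho(\ell)=8a+2^b$. Put $\bar\rho(r)=\max_{\ell\le r}\rho(\ell)$.

**Theorem 2 (Exact number of modalities).** *Let all $r_m=r$.*

*(a) If $M\ge\bar\rho(r)+2$, then for any prototypes and population factors, the model is identifiable for almost all strengths.*

*(b) If $M\le\bar\rho(r)+1$, there are prototypes with pairwise independent ranges for which identifiability fails on a nonempty open set of strengths.*

The thresholds for $r=1,2,4,8,16$ are thus $3,4,6,10,11$ modalities, independently of $K$, $p$ and $N$. For a concrete failure with two modalities, use the projections onto three lines at $60^\circ$ in the plane, with strengths $(2,2,1)$ and $(3,6,2)$. Then $A_1+A_2-A_3$ is another valid joint prototype.

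**Proof sketch.** A competing decomposition uses an additional projection in the span of the prototypes. A family of projections must curve out of its tangent space. If it curves in few directions, its tangent space contains many anticommuting matrices, which the Radon–Hurwitz theorem limits. Each modality therefore imposes many constraints, and generic strengths make these constraints add.

### 3.2 Optimal Estimation without Incoherence

Three quantities govern estimation.

The *margin* $\gamma$ is the largest number in $[0,1]$ such that
$$\operatorname{dist}(Y,\mathcal C)\ge\gamma\min_k\operatorname{dist}(Y,\mathbb RA_k)\quad\text{for all }Y\in\mathcal L.$$

For an orthonormal basis $(B_j)$ of $\mathcal L$, let $\nu_m=\|\sum_j(B_j)_m^2\|_{\rm op}$. This does not depend on the basis. An *overlap bound* is any $\kappa\ge1$ with
$$r_m\nu_m\|A_k\|^2\le\kappa\|A_{mk}\|_F^2\quad\text{for all }m,k.$$

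Finally, let $s$ be the $K$th singular value of $X^*$. Take $\chi\ge\|X^*\|_{\rm op}/s$ such that the matrix with columns $A_k/\|A_k\|$ has smallest singular value at least $1/\chi$.

**Assumption 2 (Noise and SNR).** The noise $E$ has independent $\mathcal N(0,1)$ entries in an orthonormal basis of $\mathbb H$. The margin is positive, and
$$s^2\ge C\sigma^2\big(\sqrt{ND}+N+\chi^4\gamma^{-4}K(q+K)\big).$$

**Theorem 3.** *Suppose Assumption 2 holds and $\varepsilon\le c\gamma^2\chi^{-2}K^{-1/2}$. Algorithm 1 runs in time $\operatorname{poly}(p,N)(p/\varepsilon)^{C\kappa}$. With probability at least $1-Ce^{-\sqrt N}-Ce^{-p}$, after relabeling,*
$$\sum_k\|\hat T_k-T_k\|_F^2\le C\chi^6\gamma^{-4}K\big(\sigma^2(q+N)+\varepsilon^2s^2\big).$$

The choice $\varepsilon=\sigma\sqrt{q+K}/s$ is admissible and absorbs the last term. For bounded $\chi$ and $1/\gamma$, the resulting rate is optimal.

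**Proposition 1.** *Suppose $2K\le N$, $2Kr_m\le p_m$ for all $m$, and $s_0^2\ge C\sigma^2(N+M\max_mp_mr_m)$. Over models with $\kappa,\chi,1/\gamma\le C$ and $s\in[s_0/2,2s_0]$, every estimator has worst-case expected loss at least $c\sigma^2K(q+N)$, even after the best relabeling.*

**Remark 1 (A margin is necessary).** If $Y=\sum_lx_lA_l$ and $x_k\ne0$, then
$$X^*=Y(u_k/x_k)^\top+\sum_{l\ne k}A_l(u_l-x_lu_k/x_k)^\top.\tag{2}$$
Replacing $Y$ by $\Pi_{\mathcal C}Y$ changes the signal by $\operatorname{dist}(Y,\mathcal C)/|x_k|$. The new term is at distance at least $(\min_l\operatorname{dist}(Y,\mathbb RA_l)-\operatorname{dist}(Y,\mathcal C))/|x_k|$ from every true term. Recovering the terms can therefore amplify errors by $1/\gamma-1$.

**Remark 2 (Generalized JisstPCA).** Theorem 3 also holds when each $A_{mk}$ is an arbitrary symmetric matrix of rank exactly $r_m$ and $X^*$ has rank $K$. Let $\mathcal C_m$ be the matrices of rank at most $r_m$, and require $\nu_m\|A_k\|^2\le\kappa\,\sigma_{r_m}(A_{mk})^2$. The only change to the proof is given after Lemma 4.

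### 3.3 Stability through Integration

In this subsection, constants may depend on $\Lambda$.

**Assumption 3 (Bounded overlap).** For all $m$ and $x\in\mathbb R^K$,
$$\Big\|\sum_kP_{mk}\Big\|_{\rm op}\le\Lambda,\qquad\Big\|\sum_kx_kP_{mk}\Big\|_F^2\ge\frac{r_m}\Lambda\|x\|^2.$$
After a common rescaling, all $\omega_{mk}=\sqrt{r_m}\,d_{mk}$ lie in $[1,\Lambda]$.

Here $\Lambda$ is any constant. Prototypes may be strongly correlated or share directions, and their total rank may be any fixed multiple of $p_m$.

Call modality $m$ *$(n,\theta)$-independent* if all $r_{mk}\ge2r_m/3$ and every matrix $[V_{mk}]_{k\in S}$ with $|S|\le n$ has full column rank and smallest singular value at least $\theta$. Call the strengths *perturbed* if the $\omega_{mk}$ are independent and uniform on arbitrary subintervals of $[1,\Lambda]$ of length at least $1/\Lambda$.

**Theorem 4.** *Under Assumption 3, one may take $\kappa\le C$ and $\chi\le C\operatorname{cond}[u_1,\dots,u_K]$. Moreover:*

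*(a) If $M_1$ modalities are $(K,\theta)$-independent, then $\gamma\ge c\theta^2\sqrt{M_1/M}$.*

*(b) There is $n_0=n_0(\Lambda)$ with the following property. If $M=2$, the strengths are perturbed, and one modality is $(n_0,\theta)$-independent, then $\gamma\ge c(\theta/p)^4$ with probability at least $1-1/p$.*

*(c) If $M\ge C$ and the strengths are perturbed, then $\gamma\ge cp^{-C/M}$ with probability at least $1-1/p$.*

Part (c) allows every modality to be unidentifiable on its own. Suppose the population factors are well conditioned. By Theorem 3, a constant number of modalities then gives polynomial-time recovery under inverse-polynomial noise, and $M\ge C\log p$ gives the minimax rate. Part (a) gives the following result in the setting of Liu et al.

**Corollary 1.** *Let $M=2$ and $r_1=r_2=r$, with strengths of order $d$ and Gaussian noise. Suppose Assumption 3 holds, one modality is $(K,1/\Lambda)$-independent, and $\operatorname{cond}[u_1,\dots,u_K]\le\Lambda$. If*
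$$d/\sigma\ge C\big(r^{-1/2}(\sqrt p\,N^{1/4}+\sqrt N)+\sqrt{Kp}\big),$$
*then, with the probability in Theorem 3, Algorithm 1 has loss at most $C\sigma^2K(pr+N)$. Its running time is polynomial in $p$, $N$ and $d/\sigma$.*

For fixed $K$, this SNR requirement is no larger in order than the single-factor requirement of Liu et al.

## 4 Discussion

Integration can determine prototypes that no individual modality determines. Under bounded overlap, stable identifiability also suffices for efficient estimation.

Several limitations remain. The population factors must be linearly independent, and the noise must be Gaussian with known variance. Theorems 1, 2 and 4 use the equal-eigenvalue model (1). The running-time exponent is proportional to $\kappa$ with a large constant, and we report no experiments. We do not know whether this dependence on $\kappa$ is necessary, or whether the term $\sqrt{Kp}$ in Corollary 1 can be reduced.

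## Appendix A: Proof of Main Results

### A.1 Proof of Theorems 1 and 2

We use three facts about semialgebraic sets (Bochnak et al., 1998). A set of dimension $\delta$ contains a smooth $\delta$-manifold. Semialgebraic maps do not increase dimension. Sets of less than full dimension are null.

We also use the Radon–Hurwitz theorem (Radon, 1922; Hurwitz, 1923): $\rho(\ell)$ is the maximum number of real orthogonal $\ell\times\ell$ matrices satisfying $O_i^\top O_j+O_j^\top O_i=0$ for $i\ne j$.

Call $x\in\mathbb R^K$ *spurious* if it has at least two nonzero entries and $\sum_kx_kA_k\in\mathcal C$. The following reduction is standard (cf. Sørensen and De Lathauwer, 2015).

**Lemma 1.** *The model is identifiable if and only if there is no spurious vector.*

*Proof.* A spurious vector gives the second representation (2). Conversely, $X^*$ has rank $K$, so the $\tilde A_k$ in any representation form a basis of $\mathcal L$. Without spurious vectors, they are permuted multiples of the $A_k$, and this determines the terms. ∎

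**Lemma 2.** *Let $\mathcal S$ be an $n$-dimensional space spanned by projections of rank at most $r$. Let $\delta$ be the dimension of the set of nonzero projections of rank at most $r$ in $\mathcal S$, and put $\alpha=n-1-\delta$. Then*
$$\delta\le\bar\rho(r)\,\alpha,\qquad\alpha\ge\delta(\delta+r)/(2r^2).$$
*In particular, $\alpha\ge(n-1)/(1+\bar\rho(r))$, and $\alpha>(n-1)/2$ whenever $n>h(r)$.*

*Proof.* We may assume $\delta>0$. Choose a smooth $\delta$-manifold of such projections and a point $P$ on it. Let $\ell$ be the rank of $P$, let $\mathcal T\subset\mathcal S$ be the tangent space, and put $Q=I-P$.

*Curvature.* Consider a curve in the manifold through $P$, with velocity $H$ and acceleration $G\in\mathcal S$. Differentiating $P(t)^2=P(t)$ gives
$$PHP=QHQ=0,\qquad QGQ-PGP=2H^2.$$
Thus the linear map $Y\mapsto QYQ-PYP$ on $\mathcal S$ vanishes on $\mathcal T$. Its image contains $P$ and every $H^2$ with $H\in\mathcal T$. The matrix $Q-P$ is orthogonal to every such $H^2$, but not to $P$. Hence
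$$\dim\operatorname{span}\{H^2:H\in\mathcal T\}\le n-\delta-1=\alpha.\tag{3}$$

*First inequality.* Put $\mathcal T_0=\mathcal T$. While $\mathcal T_{j-1}\ne0$, choose $H_j\in\mathcal T_{j-1}$ of maximal rank and set
$$\mathcal T_j=\{H\in\mathcal T_{j-1}:HH_j+H_jH=0\}.$$
By polarization and (3), each step lowers the dimension by between $1$ and $\alpha$. We obtain $b\ge\delta/\alpha$ pairwise anticommuting matrices $H_1,\dots,H_b$.

Every $H\in\mathcal T_j$ preserves the kernel and range of $H_j$. It vanishes on that kernel, since otherwise $H_j+tH$ would have larger rank for small $t\ne0$. Therefore $F=\operatorname{range}H_b$ lies in the range of every $H_j$. It is invariant under all $H_j$, and also under $Q-P$, which anticommutes with $\mathcal T$.

On $F$, the matrices $\operatorname{sign}(H_j)$ are thus anticommuting symmetric involutions. Each exchanges $F\cap\operatorname{range}P$ with $F\cap\operatorname{range}Q$. These spaces have a common dimension between $1$ and $r$, so the Radon–Hurwitz theorem gives $b\le\bar\rho(r)$.

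*Second inequality.* Identify $H\in\mathcal T$ with its off-diagonal block $Z$, which has $\ell$ columns. Then $QH^2Q$ corresponds to $ZZ^\top$. Let $F_i\subset\mathbb R^\ell$ be the space of $i$th rows of those $Z$ whose earlier rows vanish, and let $\Pi_i$ project onto $F_i$. We have $\sum_i\dim F_i=\delta$.

If $F_i\not\perp F_j$, choose corresponding blocks $Z,Z'$ with non-orthogonal leading rows. The quadratic form $y\mapsto\langle Z^\top y,Z'^\top y\rangle$ has lexicographic leading monomial $y_iy_j$. Forms with different leading monomials are independent. By (3), there are at most $\alpha$ such pairs $i\le j$.

The number of ordered non-orthogonal pairs is at least
$$\frac1\ell\sum_{i,j}\operatorname{tr}(\Pi_i\Pi_j)=\frac1\ell\Big\|\sum_i\Pi_i\Big\|_F^2\ge\frac{\delta^2}{\ell^2},$$
and at least $\delta/\ell$ of them have $i=j$. Hence $2\alpha\ge\delta^2/r^2+\delta/r$.

Finally, $\alpha\le\delta$ forces $\delta\le2r^2-r$, and then $n\le2\delta+1\le h(r)$. ∎

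**Lemma 3.** *Fix $S\subset[K]$ with $|S|=n\ge2$. Suppose the cones*
$$\mathcal Z_m=\Big\{y\in(\mathbb R\setminus0)^S:\sum_ky_kP_{mk}\in\mathcal C_m\Big\}$$
*have dimensions at most $n-\alpha_m$, where $\sum_m\alpha_m>n-1$. Then, for almost all strengths, no spurious vector has support $S$.*

*Proof.* Restrict the strength vectors to $S$ and fix $d_1$. A spurious $x$ gives $y_m=d_m\odot x\in\mathcal Z_m$, and we may normalize so that $\|y_1\|=1$. Then $d_m=d_1\odot y_m/y_1$ entrywise. So $(d_2,\dots,d_M)$ lies in a semialgebraic set of dimension at most $\sum_m(n-\alpha_m)-1<(M-1)n$. Apply Fubini's theorem. ∎

Lemma 2, applied to $\operatorname{span}\{P_{mk}:k\in S\}$, supplies admissible $\alpha_m$, because $\dim\mathcal Z_m\le\delta+1$.

*Proof of Theorem 1.* Lemmas 2 and 3 exclude all supports larger than $h(r)$. Lemma 1 then gives (a).

For (b), let $2\le n=|S|\le h(r)$, and suppose $V=[V_{1k}]_{k\in S}$ has full column rank. If $y\in\mathcal Z_1$, then for some $a\ne0$,
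$$V\operatorname{diag}(y_kI)V^\top=aV(V^\top V)^{-1}V^\top.$$
Hence $V^\top V=\operatorname{diag}(ay_k^{-1}I)$, which forces all $y_k=a$. We may therefore take $\alpha_1=n-1$. Lemma 2 gives $\alpha_2>0$, so Lemma 3 excludes $S$. ∎

*Proof of Theorem 2.* In (a), $\sum_m\alpha_m\ge M(n-1)/(1+\bar\rho(r))>n-1$ for every support.

For (b), it suffices to treat $M=\bar\rho(r)+1$. Choose $\ell\le r$ with $\rho(\ell)=\bar\rho(r)=:\rho$, and a Radon–Hurwitz family $O_1,\dots,O_\rho$. For $z=(z^0,\dots,z^\rho)$, the matrix
$$J(z)=\begin{pmatrix}z^0I&\sum_iz^iO_i^\top\\ \sum_iz^iO_i&-z^0I\end{pmatrix}$$
satisfies $J(z)^2=\|z\|^2I$.

Let $K=\rho+2$, and let $z_1,\dots,z_K$ be the unit vertices of a regular simplex. Use $P_k=(I+J(z_k))/2$ in every modality. These rank-$\ell$ projections are linearly independent. Their ranges are pairwise independent because $P_k-P_l$ is invertible.

Put $t(y)=\sum_ky_k$ and $e_2(y)=\sum_{k<l}y_ky_l$. Then
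$$t(y)^2-\Big\|\sum_ky_kz_k\Big\|^2=\frac{2K}{K-1}e_2(y).$$
So $\sum_ky_kP_k$ is a positive multiple of a rank-$\ell$ projection whenever $e_2(y)=0$ and $t(y)>0$. Choosing $y_1,\dots,y_{K-1}>0$ and solving $e_2(y)=0$ gives $y_K<0$ and $t(y)>0$. Call this piece of the quadric $\Sigma$.

The vectors $(y_k(t(y)-y_k))_k$ with $y\in\Sigma$ span at least $K-1$ dimensions. Indeed, if $a$ is orthogonal to all of them, then $\sum_{k<l}(a_k+a_l)y_ky_l$ vanishes on $\Sigma$. It is then a multiple of the irreducible form $e_2$, so $a$ is constant.

Choose $M=K-1$ points $y_m\in\Sigma$ giving independent vectors. Put $x^\circ=(1,\dots,1,-1)$ and $d_m=y_m\odot x^\circ$. The system $e_2(d_m\odot x)=0$, $m\le M$, has a surjective Jacobian in $x$ at $x^\circ$. By the implicit function theorem, a spurious solution persists for all nearby strengths. ∎

### A.2 Analysis of the Annealed Iteration

Define $\|F\|_\sharp=\sup\{\langle F,Y\rangle:Y\in\mathcal C-\mathcal C,\ \|Y\|\le1\}$, so that $\|F\|_\sharp\le\|F\|$.

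**Lemma 4 (One step).** *Let $Y\in\mathcal C$ have nonzero blocks and $\|Y\|\le2$. Put $a_m=\|Y_m\|_F/\sqrt{r_m}$, and suppose $\nu_m\le2\kappa a_m^2$ for all $m$. Let $G$ be centered Gaussian with covariance at most $4\Pi_{\mathcal L}$. For each $t\le t_0$, with probability at least $3/4$,*
$$\|\Pi_{\mathcal C}(Y+tG+F)-Y\|\le Ct\sqrt\kappa+4\|F\|_\sharp\quad\text{for all }F\in\mathbb H.$$

*Proof.* Write $Y_m=aP$ and $Q=I-P$. For any $b\Pi\in\mathcal C_m$, the difference $\Delta_m=b\Pi-aP$ satisfies
$$\|\Delta_m\|_F^2=b^2\operatorname{tr}(Q\Pi)+a^2\operatorname{tr}(P(I-\Pi))+(a-b)^2\operatorname{tr}(P\Pi).$$
We claim that
$$\|Q\Delta_mQ\|_*\le2\|\Delta_m\|_F^2/a_m.\tag{4}$$
The left side equals $|b|\operatorname{tr}(Q\Pi)$. If $|b|\ge|a|/2$, the claim follows from $|a|\ge a_m$. Otherwise $\|\Delta_m\|_F\ge\|Y_m\|_F/2$, and it follows from $|b|\operatorname{tr}(Q\Pi)\le\sqrt{r_m}\|\Delta_m\|_F$.

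We have $\|\mathbb EG_m^2\|_{\rm op}\le4\nu_m$. The matrix Gaussian inequality (Tropp, 2012) gives
$$\mathbb P(\|G_m\|_{\rm op}>u)\le2p_me^{-u^2/(8\nu_m)}.$$
Hence $t\|G_m\|_{\rm op}\le a_m/8$ for all $m$, with probability at least $7/8$. Let $P_m$ be the range projection of $Y_m$. Since $\mathbb E\sum_m\|P_mG_m\|_F^2\le4\sum_mr_m\nu_m\le32\kappa$, this sum is at most $256\kappa$ with probability at least $7/8$.

On both events, let $\Delta=\Pi_{\mathcal C}(Y+tG+F)-Y$. The nearest-point property gives $\|\Delta\|^2\le2\langle tG+F,\Delta\rangle$. Split $G_m$ into $Q_mG_mQ_m$ and a remainder of norm at most $\sqrt2\|P_mG_m\|_F$. By (4),
$$\|\Delta\|^2\le(Ct\sqrt\kappa+2\|F\|_\sharp)\|\Delta\|+\|\Delta\|^2/2.\qquad∎$$

For Remark 2, take $a_m=\sigma_{r_m}(Y_m)$ instead. If $Z=QZQ$ and $\|Z\|_{\rm op}\le a_m$, then $Y_m$ is a best rank-$r_m$ approximation of $Y_m+Z$. Thus $2\langle Z,\Delta_m\rangle\le\|\Delta_m\|_F^2$, which gives (4).

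**Lemma 5 (Annealing).** *Let $\varphi:\mathbb R^K\to\mathbb R^K$ be measurable, $\|w\|=1$ and $\eta\in(0,1]$. Suppose that for every $t\le t_0$,*
$$\mathbb P\big(\|\varphi(w+tg)-w\|\le C_1(t\sqrt\kappa+\eta)\big)\ge1/2,\qquad g\sim\mathcal N(0,I_K).$$
*Let $J\le\lceil\log_2(1/\eta)\rceil$ be the first index with $t_J\sqrt\kappa\le\eta$. The chain $w^{(0)}=0$, $w^{(j+1)}=\varphi(w^{(j)}+t_jg_j)$ satisfies*
$$\mathbb P(\|w^{(J+1)}-w\|\le2C_1\eta)\ge(\eta/p)^{C\kappa}.$$

*Proof.* For any measurable $S$, a change of variables and the Cauchy–Schwarz inequality give
$$\mathbb P(g+h\in S)\ge\mathbb P(g\in S)^2e^{-\|h\|^2}.$$
Call step $j$ successful if $\|w^{(j+1)}-w\|\le C_1(t_j\sqrt\kappa+\eta)$. Given the past, this has probability at least $e^{-\|h_j\|^2}/4$, where $h_j=(w^{(j)}-w)/t_j$.

Initially, $\|h_0\|^2=1024\kappa\log(16p)$. After a successful step $j<J$, we have $\|h_{j+1}\|\le4C_1\sqrt\kappa$. Multiplying the conditional probabilities proves the claim. ∎

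**Lemma 6 (Covering).** *Let $M=1$, $\kappa=\max(1,r_1\nu_1)$ and $\eta\le1/2$. The unit vectors of $\mathcal L$ within $\eta$ of $\mathcal C$ can be covered by $(p/\eta)^{C\kappa}$ balls of radius $C\eta$.*

*Proof.* Let $B:\mathbb R^K\to\mathcal L$ be an isometry, and put $\varphi(v)=B^\top\Pi_{\mathcal C}Bv$. If $Bw$ is such a unit vector, apply Lemma 4 with $Y=\Pi_{\mathcal C}Bw$, $F=Bw-Y$ and $G=Bg$. This verifies the hypothesis of Lemma 5.

The law of $w^{(J+1)}$ does not depend on $w$. It gives mass at least $(\eta/p)^{C\kappa}$ to the $2C_1\eta$-ball around each such $w$. This bounds the size of every $5C_1\eta$-separated set of them. ∎

### A.3 Proof of Theorem 3 and Proposition 1

For a standard Gaussian $D\times n$ matrix $Z$, each of the following holds with probability at least $1-2e^{-u}$:
$$\begin{gathered}\|Z^\top Z-DI\|_{\rm op}\le C\big(\sqrt{D(n+u)}+n+u\big),\\ \|\Pi_{\mathcal L}Z\|_{\rm op}\le C\sqrt{K+n+u},\qquad\sup_{\|w\|=1}\|Zw\|_\sharp\le C\sqrt{q+n+u}.\end{gathered}\tag{5}$$
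The first two are standard (Vershynin, 2018). The third follows from Chevet's inequality and Gaussian concentration. Indeed, a standard Gaussian $G\in\mathbb H$ has $\mathbb E\|G\|_\sharp^2\le\sum_m2r_m\mathbb E\|G_m\|_{\rm op}^2\le Cq$.

*Proof of Theorem 3.* Put $\eta=\varepsilon+C\sigma\sqrt{q+K}/s$. The assumptions give
$$\eta\sqrt K\le c\gamma^2/\chi^2,\tag{6}$$
where $c$ can be made as small as needed.

**Whitening.** The matrices $X_+$ and $X_-$ are independent, with noise variance $2\sigma^2$. Let $\Gamma=X^{*\top}X^*$. Apply (5) with $n=u=N$, and bound the cross terms using $2ab\le a^2/2+2b^2$:
$$\tfrac12\Gamma-\tfrac{s^2}{16}I\preceq X_+^\top X_+-2\sigma^2DI\preceq\tfrac32\Gamma+\tfrac{s^2}{16}I.$$
The $K$th eigenvalue of the middle matrix is at least $7s^2/16$. Hence $\Gamma_1=\hat U^\top\Gamma\hat U\succeq(s^2/4)I$.

Given $\hat U$, the noise in $X_-\hat U$ is again Gaussian with independent entries. Apply (5) with $n=K$, taking $u=\sqrt N$ in the first bound and $u=q$ in the others. The same argument gives $\Gamma_1/4\preceq W^{-2}\preceq2\Gamma_1$.

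Write $\hat B=B+\Xi$, where $B=X^*\hat UW$. Then $B$ maps onto $\mathcal L$, with $I/2\preceq B^\top B\preceq4I$, and $\|W\|_{\rm op}\le4/s$. By the definition of $W$,
$$I=B^\top B+B^\top\Xi+\Xi^\top B+\Delta_0,\qquad\Delta_0=\Xi^\top\Xi-2\sigma^2DW^2.\tag{7}$$
Moreover,
$$\|\Pi_{\mathcal L}\Xi\|_{\rm op}\le\eta,\qquad\sup_{\|w\|=1}\|\Xi w\|_\sharp\le\eta,\qquad\|\Delta_0\|_{\rm op}\le\eta.\tag{8}$$
The first two bounds follow directly from (5). For the third, put $n'=K+\sqrt N$. Since $\sqrt D\le q$,
$$\frac{Dn'+n'^2}{q+K}\le Kq+\sqrt{ND}+4N\le\frac{s^2}{\sigma^2}.$$
Thus $\|\Delta_0\|_{\rm op}\le C\sigma^2(\sqrt{Dn'}+n')/s^2\le\eta$.

**Annealing.** Let $w_k$ be a unit vector with $Y_k=Bw_k\in\mathbb RA_k$. Then $1/2\le\|Y_k\|^2\le4$. Lemma 4 applies to $Y_k$, with $G=Bg$ and $F=\Xi(w_k+tg)$.

With probability at least $3/4$, we have $\|g\|\le2\sqrt K$, and then $\|F\|_\sharp\le\eta+2t$ by (6). So, with probability at least $1/2$, the difference $\Delta=\Pi_{\mathcal C}\hat B(w_k+tg)-Y_k$ has norm at most $C(t\sqrt\kappa+\eta)$.

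By (7) and (8), $\|\hat B^\top\Delta\|\le3\|\Delta\|$ and $\|\hat B^\top B-I\|_{\rm op}\le2\eta$. Lemma 5 therefore applies to $\varphi(v)=\hat B^\top\Pi_{\mathcal C}\hat Bv$. For large $C_0$, with probability at least $1-e^{-p}$, the stored list contains a vector $\tilde w_k$ within $C\eta$ of each $w_k$.

**Selection.** For unit $w$, let $\psi(w)=1-\|\Pi_{\mathcal C}\hat Bw\|^2$. Because $\mathcal C$ is a cone, (7) gives
$$\psi(w)=w^\top\Delta_0w+\min_{Y\in\mathcal C}\big\{\|Bw-Y\|^2+2\langle\Xi w,Bw-Y\rangle\big\}.$$
This function is even, so we measure distances up to sign. Let $w_k$ be the target nearest to $w$, at distance $e$. The definition of the margin yields
$$\gamma e/2\le\operatorname{dist}(Bw,\mathcal C)\le2e.$$
Writing $Bw-Y=B(w-w_k)+(Y_k-Y)$ and using (8), we get
$$2|\langle\Xi w,Bw-Y\rangle|\le\tfrac12\|Bw-Y\|^2+2\eta^2+8\eta e.$$
Consequently,
$$\tfrac18\gamma^2e^2-2\eta^2-10\eta e\le\psi(w)-w_k^\top\Delta_0w_k\le6e^2+2\eta^2+10\eta e.\tag{9}$$

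Distinct targets are at least $1/(2\chi)$ apart. Suppose inductively that the previous selections lie within $1/(16\chi)$ of distinct targets. Then $\tilde w_l$ remains stored for every unused target $l$, so the next selection has $\psi\le C\eta$.

By (9), this selection has $\gamma^2e^2\le C\eta$, and (6) gives $e\le1/(16\chi)$. Its nearest target $k$ is unused, since otherwise it would have been deleted. Now compare its score with that of $\tilde w_k$. The term $w_k^\top\Delta_0w_k$ cancels in (9), leaving $\gamma^2e^2\le C\eta e+C\eta^2$. Thus $e\le C\eta/\gamma^2$.

After relabeling and adjusting signs, the nearest-point property gives
$$\|\hat A_k-Y_k\|\le2\|\hat B\hat w_k-Y_k\|_\sharp\le C\eta/\gamma^2.$$

**Regression.** Write $X^*=YZ^\top$, where $Y=[Y_k]$ and $Z=[z_k]$. The smallest singular value of $Y$ is at least $1/(\sqrt2\chi)$, so $\|Z\|_{\rm op}\le\sqrt2\chi^2s$. By (6), $\|\hat A^+\|_{\rm op}\le C\chi$. We have
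$$\hat Z^\top-Z^\top=\hat A^+(Y-\hat A)Z^\top+\sigma(\hat A^\top\hat A)^{-1}\hat A^\top E.$$
The last bound in (5) is uniform over $\mathcal C$, so $\|\hat A^\top E\|_F\le C\sqrt{K(q+N)}$. Therefore
$$\|\hat Z-Z\|_F\le C\chi^3\gamma^{-2}s\eta\sqrt K+C\chi^2\sigma\sqrt{K(q+N)}.$$
The identity $\hat T_k-T_k=\hat A_k(\hat z_k-z_k)^\top+(\hat A_k-Y_k)z_k^\top$ and $K\le N$ complete the proof. ∎

*Proof of Proposition 1.* Put $d_m=s_0/\sqrt{Mr_m}$. Take matrices $Z_0\in\mathbb R^{(N-K)\times K}$ and $Z_m\in\mathbb R^{(p_m-Kr_m)\times Kr_m}$ with entries $\pm c\sigma$. Let $u_k$ be column $k$ of $\binom{I}{Z_0/s_0}$, with its norm absorbed into the strengths. Let $P_{mk}$ project onto the $k$th block of $r_m$ columns of $\binom I{Z_m/d_m}$, with strength $d_m$.

There are $n\ge K(q+N)/2$ signs in total. For each matrix separately, at least 99% of the sign patterns make $Z_0/s_0$ or $Z_m/d_m$ have small operator norm. When all do, the model belongs to the stated class by Theorem 4(a). Greedy packing gives $2^{n/4}$ such patterns at pairwise Hamming distance at least $n/8$.

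On this set, each block of $Z_m$ is a bi-Lipschitz parametrization of $d_mP_{mk}$ in Frobenius norm. The $k$th column of $T_k$ equals $(d_mP_{mk})_m$. It follows that the loss between two patterns is at least a constant times $\|Z-Z'\|_F^2$, while their signals differ by at most $C\|Z-Z'\|_F$. Relabeling cannot help, because terms with different indices are nearly orthogonal.

The losses are thus of order $c^2\sigma^2n$, and the Kullback–Leibler divergences are at most $Cc^2n$. Fano's inequality proves the claim. For bounded $n$, use the two-point bound instead. ∎

### A.4 Proof of Theorem 4

Constants now depend on $\Lambda$. Assumption 3 gives $\|\sum_kx_kP_{mk}\|_{\rm op}\le\Lambda\|x\|_\infty$ and
$$\Big\|\sum_kx_kP_{mk}\Big\|_F^2\le\sum_kx_k^2\operatorname{tr}\Big(P_{mk}\sum_lP_{ml}\Big)\le\Lambda r_m\|x\|^2.$$
Hence $\|\sum_kx_kA_k\|^2\asymp M\|x\|^2$, which bounds $\chi$. It also gives $\nu_m\le(C/M)\|\sum_kd_{mk}^2P_{mk}\|_{\rm op}\le C/(Mr_m)$, which bounds $\kappa$.

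Define the $C$-Lipschitz functions
$$f_m(y)=r_m^{-1/2}\operatorname{dist}\Big(\sum_ky_kP_{mk},\mathcal C_m\Big).$$
Then $\operatorname{dist}(\sum_kx_kA_k,\mathcal C)^2=\sum_mf_m(\omega_m\odot x)^2$. Let $\tau(x)$ be the distance from $x$ to the coordinate axes. Call $x$ *normalized* if $x_k=1=\|x\|_\infty$ for some $k$.

**Part (a).** Suppose modality $m$ is $(n,\theta)$-independent and $y$ has at most $n$ nonzero entries. A best rank-$r_m$ approximation of $\operatorname{diag}(y_kI_{r_{mk}})$ removes the block with the largest $|y_k|$ and at most half of the next block. Multiplying by $[V_{mk}]$ on both sides gives
$$f_m(y)\ge c\theta^2\tau(y).\tag{10}$$
Taking $n=K$ and summing over modalities proves (a).

The other parts use the following bound. If $a\Pi$ is a nearest point of $\mathcal C_m$ to $Y$ and $F=Y-a\Pi$, then $|a|\le\|Y\|_{\rm op}$ and $Y^2-aY=YF-aF(I-\Pi)$. Thus
$$\|Y^2-aY\|_F\le2\|Y\|_{\rm op}\operatorname{dist}(Y,\mathcal C_m).\tag{11}$$

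**Claim 1.** *If $\gamma<\beta\le c$, there is a normalized $x$ with $\beta\le\tau(x)\le C$ such that $f_m(\omega_m\odot x)\le C\beta\tau(x)$ for at least $4M/5$ modalities.*

*Proof.* The definition of $\gamma$ and Markov's inequality give a normalized $x=e_k+\tau h$ with the last property, where $\tau>0$, $\|h\|=1$ and $h_k=0$. Fix one of these modalities and drop its index.

The matrix $\sum_l\omega_lx_lP_l$ has bounded operator norm, so its nearest point in $\mathcal C_m$ has norm at most $C\sqrt r$. Its own Frobenius norm is at least $c\tau\sqrt r$. Thus $c\tau-C\le C\beta\tau$, and $\tau\le C$.

If $\tau<\beta$, we show that $e_k+\beta h$ works instead. After division by $\omega_k$, the matrix is $Y=P+\tau H$, where $P=P_k$, $\|H\|_{\rm op}\le C$ and $\|H\|_F\le C\sqrt r$. Write $O(t)$ for a matrix of Frobenius norm at most $Ct\sqrt r$. With $Q=I-P$, (11) gives
$$(1-a)Y+\tau(PHP-QHQ)+\tau^2H^2=O(\beta\tau).$$
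Hence $b=(a-1)/\tau$ is bounded, $PHP=bP+O(\beta)$ and $QHQ=O(\beta)$. For the skew-symmetric matrix $\Omega=QHP-PHQ$, Taylor expansion now gives
$$P+\beta H=(1+b\beta)e^{\beta\Omega}Pe^{-\beta\Omega}+O(\beta^2).$$
The leading term belongs to $\mathcal C_m$. ∎

**Claim 2.** *For perturbed strengths and a fixed normalized $x$ with $0<\tau(x)\le C$,*
$$\mathbb P\big(f_m(\omega_m\odot x)\le\beta\tau(x)\big)\le C\beta^{1/3}.$$

*Proof.* Drop the index $m$, and write $U\wedge V=U\otimes V-V\otimes U$. For $Y=\sum_l\omega_lx_lP_l$, let $\Phi=Y^2\wedge Y$, a homogeneous cubic in $\omega$. By (11), $\|\Phi\|\le Crf(\omega\odot x)$.

Let $x_k=1$, $P=P_k$ and $Q=I-P$. For $l\ne k$, the coefficient of $\omega_k^2\omega_l$ in $\Phi$ is
$$x_l\,P\wedge(QP_lQ-PP_lP).$$
Its norm is $\sqrt2|x_l|\|P\|_F\,\xi$, where $\xi^2=\|QP_lQ\|_F^2+\operatorname{dist}(PP_lP,\mathbb RP)^2$. Since $\|QP_lP\|_F^2\le\operatorname{tr}(QP_lQ)\le\sqrt r\,\xi$,
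$$r/\Lambda\le\operatorname{dist}(P_l,\mathbb RP)^2\le\xi^2+2\sqrt r\,\xi.$$
So $\xi\ge c\sqrt r$, and the coefficient has norm at least $cr|x_l|$.

Expand $\Phi$ in products of monic orthogonal polynomials in the independent $\omega_l$. The top-degree coefficients are unchanged, and these products have $L^2$ norms bounded below. Hence $\mathbb E\|\Phi\|^2\ge cr^2\tau(x)^2$.

Carbery and Wright (2001) prove that a nonzero polynomial $\pi$ of degree at most six satisfies $\mathbb P(|\pi|\le t\,\mathbb E|\pi|)\le Ct^{1/6}$ under the uniform law on any convex body. Apply this to $\pi=\|\Phi\|^2$. ∎

**Nets.** Apply Lemma 6 to each modality separately and discretize the radius. For $\eta\le c$, the set
$$\{y:1\le\|y\|\le C,\ f_m(y)\le\eta\}\tag{12}$$
is covered by $(p/\eta)^C$ deterministic balls of radius $C\eta$.

Divide $[\beta,C]$ into $O(\log(1/\beta))$ intervals $[\bar\tau,2\bar\tau]$. For a modality $m_0$, consider the normalized $x$ with $\tau(x)\in[\bar\tau,2\bar\tau]$ and $f_{m_0}(\omega_{m_0}\odot x)\le C\beta\bar\tau$. This set contains a $C\beta\bar\tau$-net $\mathcal N(m_0,\bar\tau)$ of size at most $(p/\beta)^C$. The net depends only on $\omega_{m_0}$.

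**Part (c).** Suppose $\gamma<\beta\le c$. By Claim 1, some point $x'$ of some $\mathcal N(m_0,\bar\tau)$ satisfies $f_m(\omega_m\odot x')\le C\beta\bar\tau$ for at least $M/2$ modalities $m\ne m_0$. Independence and Claim 2 give, for $M\ge C$,
$$\mathbb P(\gamma<\beta)\le CM\log(1/\beta)\,(p/\beta)^C\,2^M(C\beta^{1/3})^{M/2}\le p^C\beta^{M/16}.$$
Take $\beta=cp^{-C'/M}$ with $C'$ large.

**Part (b).** Let modality 1 be $(n_0,\theta)$-independent, and put $\beta=c(\theta/p)^4$. Note that $K\le\Lambda p$. Suppose $\gamma<\beta$, and take $x$ from Claim 1; its bound holds in both modalities. Let $\bar\tau$ be its scale, and put $\zeta=c'\theta^2\bar\tau/\sqrt K$ for a small constant $c'$.

If at most $n_0$ entries of $x$ had magnitude at least $\zeta$, truncating the others and applying (10) would give $f_1(\omega_1\odot x)\ge c''\theta^2\bar\tau$. This contradicts Claim 1. Hence the nearest point $x'\in\mathcal N(1,\bar\tau)$ has at least $n_0$ entries of magnitude at least $\zeta/2$.

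By (12) for modality 2, the vector $\omega_2\odot x'$ lies within $C\beta\bar\tau$ of one of $(p/\beta)^C$ deterministic centers. Condition on $\omega_1$, and fix $x'$ and a center. Each large coordinate meets this constraint independently, with probability at most $C\beta\bar\tau/\zeta\le\beta^{1/2}$. A union bound gives
$$\mathbb P(\gamma<\beta)\le C\log(1/\beta)\,(p/\beta)^C\beta^{n_0/2}.$$
The constants do not depend on $n_0$, so this is at most $1/p$ for large $n_0(\Lambda)$. ∎

Corollary 1 follows from Theorems 3 and 4(a), since $s\asymp d\sqrt r$, $q=pr$ and $K\le\Lambda p$.
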